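# The Limits of Decomposition in Online Scheduling with Multi-Stage Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-stage tasks that arrive in a Poisson stream and wait for a single preemptive server. Each task is a finite-horizon Markov decision process. The scheduler chooses both which task to serve and how to execute it, so as to minimize the average holding cost. Either choice alone is easy: backward induction optimizes an isolated task, and an index rule optimally orders tasks whose execution is fixed. We show that the two choices together are intractable. For every $\gamma>0$, it is PSPACE-hard to approximate the optimal cost of an instance $I$ within a factor $2^{|I|^{1-\gamma}}$, even with one task type and two stages. For mean response time, approximation within $2^{\log^{1-\gamma}|I|}$ is NP-hard. We also determine the exact loss from deciding the two questions separately. At load $\rho$, a reward-to-cost rule is within a factor $1/(1-\rho)$ of optimal, and no policy that executes tasks independently has a better worst-case guarantee. Unless P = PSPACE, no polynomial-time algorithm approximates the optimum within $2^{\log^{1-\gamma}(1/(1-\rho))}$.

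## 1 Introduction

A task in a computing or service system can often be executed in several ways. Decisions made at its early stages affect how much work remains and how urgent that work is. When tasks share a server, these decisions also affect how long other tasks wait. The scheduler therefore has an *intra-task* problem, how to execute each task, and an *inter-task* problem, which task to serve next.

Recent work separates the two. Xu et al. (2025) and Huang and Liu (2026) model each task as an episodic Markov decision process (MDP) and maximize the long-run ratio of reward to cost. In the COLD algorithm of Huang and Liu, the system influences a task's objective only through one scalar price, which a virtual queue maintains. In that model tasks run back to back, and none of them waits.

Queueing theory treats the opposite case, in which tasks wait but contain no decisions. There the $c\mu$ rule and its generalizations are exactly optimal at every load (Cox and Smith, 1961; Klimov, 1974; Scully et al., 2018). This suggests a combination: use prices to choose how tasks are executed, and use an index rule to order them. We ask how much this decomposition loses, and whether any efficient method avoids the loss. Our contributions are:

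**Hardness of coordination.** One decision per task turns the exactly solvable single-server queue into a problem that is PSPACE-hard to approximate within an almost exponential factor. Even with equal holding costs, there is no constant-factor approximation unless P = NP. In both results the model is known, and every way of executing a task needs the same expected work.

**Price of decomposition.** The worst-case loss from executing tasks independently is exactly $1/(1-\rho)$ at every load $\rho$, and a reward-to-cost rule attains this guarantee. For mean response time we determine the loss to within an additive one. In that example, coordination removes almost all waiting, whereas independent execution does no better than an M/M/1 queue.

**Technique.** Near critical load, tasks of widely separated sizes act as switches that execution decisions open and close. We prove a balance inequality for these switches that holds under every adaptive policy. A single server can then be made to play the game defined by a quantified Boolean formula.

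## 2 Related work

**Task-level decision models.** Renewal optimization controls a sequence of tasks under a ratio objective (Neely, 2021, 2025). Xu et al. (2025) and Huang and Liu (2026) extend it to unknown multi-stage tasks. A fixed collection of MDPs that compete for one server is a bandit superprocess, for which index rules are optimal under a restrictive condition (Whittle, 1980). Constant-factor approximations are known for several problems of this kind (Ma, 2018; Scully and Doval, 2024; Bowers et al., 2025). Our results show that such guarantees do not extend to holding costs in a queue with arrivals.

**System-level scheduling.** The Gittins policy is optimal in the M/G/1 queue when each task evolves as an uncontrolled Markov process (Scully and Harchol-Balter, 2021). The closest hardness results are those of Papadimitriou and Tsitsiklis (1999): controlling closed networks with many servers is EXP-complete, and restless bandits are PSPACE-hard. Our system is open and has one server, and its tasks do not change while they wait. We know of no earlier inapproximability result for it.

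Several ingredients are standard. Bounding all policies through test functions follows Bertsimas et al. (1994) and Kumar and Kumar (1994). Encoding quantifiers as decisions and chance events follows Papadimitriou and Tsitsiklis (1987). The last step of Theorem 2 is the usual list-decoding argument for label cover (Arora et al., 1997).

## 3 Preliminaries

**A queue of multi-stage tasks.** The system starts empty. Tasks arrive in a Poisson process of rate one, with i.i.d. types. Each type is a finite MDP that terminates within $H$ stages.

In state $s$ under action $a$, the current stage needs an exponential amount of service with mean $c(s,a)\ge0$. The task then makes an observed transition or leaves. A stage of mean zero completes as soon as it is selected. A task in state $s$ costs $h(s)>0$ per unit time, whether or not it is being served.

At each time, a *policy* selects a task and an action, or idles. It may use the whole history, randomize, preempt, and resume a stage under a different action. Its cost is

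$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\Big[\sum_{\text{tasks }i\text{ present}}h(s_i(u))\Big]\,du .$$

Let $\mathrm{OPT}$ be the infimum of this cost, and let $N$ be the number of tasks present. When $h\equiv1$, the cost is the mean of $N$, which is the mean response time by Little's law. An instance $I$ lists all MDPs explicitly, with rational data written in binary. Its length is $|I|$, and logarithms are to base two.

**Plans and decomposition.** A *plan* $\pi$ is a possibly randomized rule that chooses a task's actions from its own type and history. Its *load* and *solo cost* are

$$\rho(\pi)=\mathbb E_\pi\sum c(s,a),\qquad S(\pi)=\mathbb E_\pi\sum h(s)c(s,a),$$

where the sums run over the stages of one task.

A policy is *decomposed* if all tasks follow one plan with independent randomness. The scheduler may observe this randomness and order the tasks in any way. Let $\mathrm{DEC}\ge\mathrm{OPT}$ be the infimum cost of decomposed policies.

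## 4 Algorithm and instance design

The following rule reduces the queue to a ratio problem for a single task.

> **Algorithm 1 (Ratio rule).** Among plans with $\rho(\pi)<1$, compute one that minimizes $S(\pi)/(1-\rho(\pi))$. Execute every task by this plan, and always serve the most recent arrival.

The rule maximizes a reward-to-cost ratio, with unused capacity as the reward and solo cost as the cost. It is a linear-fractional program over occupancy measures and takes polynomial time.

**Proposition 1.** *Let $\rho<1$. Suppose that every plan has load at most $\rho$, or that $h\equiv1$ and some plan has load at most $\rho$. Then Algorithm 1 has cost at most $\mathrm{OPT}/(1-\rho)$.*

The proof is in Appendix E. Both hardness results use the following family of instances.

**Layered queues.** Fix $L\ge1$, $M\ge8$ and $\epsilon\in(0,1/2)$. A task in its first stage belongs to *class 0*. This stage has mean $1/2$ under every action. Each action $a$ has a load vector $\mu_a\ge0$ with

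$$\sum_{\ell=1}^L\mu_a(\ell)=\tfrac12-\epsilon .$$

After the first stage, the task enters *class $\ell$* with probability $\mu_a(\ell)/M^\ell$, and otherwise leaves. A class-$\ell$ task has one remaining stage, of mean $M^\ell$, and no further choice. Every plan has load $1-\epsilon$. Define the *slack* of $a$ at level $\ell$ by

$$e_\ell(a)=\epsilon+\sum_{j>\ell}\mu_a(j).$$

This is the capacity left over by classes $0,\dots,\ell$ when all tasks use $a$.

When $M$ is very large, a class-$\ell$ task cannot be hurried at the expense of smaller classes, because too many of those would accumulate. It can be hurried by using actions with more slack at level $\ell$. Such actions move work into still larger tasks, which can wait. This gives two devices.

**Switches.** Give class $\ell$ a high holding cost, and call it *open* when it is nonempty. An action tends to open it by placing load on class $\ell$, and to close it by placing load on class $\ell+1$.

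**Fixed charges.** Suppose an action places load $\theta D$ on class $\ell$ and load $D$ on class $\ell+1$. If a fraction $x$ of tasks use it and other slack is negligible, class $\ell$ holds about $\theta Dx/(Dx)=\theta$ tasks. The action thus has a cost that hardly depends on how often it is used.

## 5 Main results and proof sketch

**Theorem 1.** *For every $\gamma\in(0,1)$, it is PSPACE-hard to approximate $\mathrm{OPT}$ within a factor $2^{|I|^{1-\gamma}}$. This holds with one task type, two stages, and the same load $\rho<1$ for every plan. On the same instances, it is PSPACE-hard to approximate $\mathrm{OPT}$ within $2^{\log^{1-\gamma}(1/(1-\rho))}$.*

**Theorem 2.** *Let $h\equiv1$. For every $\gamma\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}$, or $\mathrm{DEC}$, within a factor $2^{\log^{1-\gamma}|I|}$. This holds with two stages and the same load for every plan.*

**Theorem 3.** *Fix $\rho\in(0,1)$.*

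*(a) Over instances in which every plan has load $\rho$, the supremum of $\mathrm{DEC}/\mathrm{OPT}$ equals $1/(1-\rho)$.*

*(b) For every $\zeta>0$, some instance with $h\equiv1$ and minimum load $\rho$ has $\mathrm{DEC}=\rho/(1-\rho)$ and $\mathrm{OPT}\le1+\zeta$. Hence the supremum of $\mathrm{DEC}/\mathrm{OPT}$ over instances with $h\equiv1$ and minimum load $\rho$ lies between $1/(1-\rho)-1$ and $1/(1-\rho)$.*

Proposition 1 gives the factor $2^{\log(1/(1-\rho))}$, so the exponent $1-\gamma$ in the load bound of Theorem 1 cannot be raised to $1$. It also shows that an almost exponential hardness factor requires a load almost exponentially close to one.

For comparison with Theorem 3(b), i.i.d. task sizes force $\mathbb EN\ge\ln(1/(1-\rho))$ even when the sizes are known (Wierman et al., 2005). Coordinated execution breaks this bound without using less work.

### 5.1 Proof sketch of Theorem 1

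We first derive a law that every policy obeys. If slower switches are held fixed, then up to a negligible error,

$$\text{opening effort while a switch is closed}\;\le\;\text{closing effort while it is open}.$$

Next we give each literal of a quantified formula a switch. Later variables get faster switches. Closing a literal of $x_i$ requires an action that occasionally opens a literal of $x_{i+1}$. The scheduler chooses that literal if $x_{i+1}$ is existential, and both literals occur if it is universal. The open switches therefore form a stack that holds a partial assignment.

Finally, below the last variable is a test switch. Closing it requires naming a term of the formula, which places heavy load on that term's literals. This is affordable if they are already open. If the formula is false, the balance law lets us follow the universal player's strategy to a set of times at which every term contains a closed literal. Repeatedly opening that literal, and then closing it, is prohibitively expensive.

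## 6 Conclusion

Once tasks wait, separating execution from scheduling costs a factor $1/(1-\rho)$ in the worst case. No efficient approximation of the optimal cost has a guarantee independent of the load, unless P = NP.

**Beyond these bounds.** Our hardness results concern the optimal value and use numbers with polynomially many bits. They leave open whether a factor such as $(1-\rho)^{-1/2}$ is achievable. For mean response time, they also leave open a factor polylogarithmic in $1/(1-\rho)$. By Theorem 3, a policy with either guarantee must coordinate the execution of different tasks.

## A Roadmap of the proofs

- Appendix B proves a balance identity for all policies and a queue-length bound for priority policies.
- Appendix C builds the switches and proves Theorem 1.
- Appendix D builds the fixed charges and proves Theorem 2.
- Appendix E proves Proposition 1 and Theorem 3.

## B Structural properties of layered queues

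Fix a layered queue and a policy of finite cost. Let $n_\ell$ be the number of class-$\ell$ tasks. Let $\chi$ indicate that class 0 is in service, and in that case let $a$ be the action in use. Let $\sigma_\ell$ indicate that no task of class at most $\ell$ is in service. We write $\mu(\ell)$ and $e_\ell$ for $\mu_a(\ell)$ and $e_\ell(a)$.

**Averages.** All holding costs are positive, so there are times $T_k\to\infty$ along which $\mathbb EN(T_k)$ is bounded. Pass to a subsequence along which the finitely many averages used below converge, and put

$$\langle f\rangle=\lim_k\frac1{T_k}\int_0^{T_k}\mathbb Ef\,dt,\qquad [f]=\langle2\chi f\rangle .$$

First stages complete at rate $2\chi$, so $[f]$ is an average over decisions.

Let $\mathcal L$ be the generator under the current control. Transition rates are bounded, so Dynkin's formula gives

$$\langle\mathcal LG\rangle=0\quad\text{for every state function }G\text{ with }|G|=O(N+1).\tag{1}$$

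Taking $G=n_0$ gives $[1]=1$. Also $[f]\le2\langle f\rangle$ for $f\ge0$.

**Workloads.** Define $W_\ell=\sum_{j=0}^\ell M^jn_j$. Arrivals contribute drift $1$. Serving a class $j\in\{1,\dots,\ell\}$ contributes $-1$. Serving class 0 contributes $2(-1+\sum_{j=1}^\ell\mu(j))=-1-2e_\ell$. Thus

$$\mathcal LW_\ell=\sigma_\ell-2\chi e_\ell .\tag{2}$$

**Lemma 1 (Balance).** *Let $\ell\ge1$ and $o=\mathbf 1\{n_\ell\ge1\}$. For every function $\phi\in[0,1]$ of $(n_j)_{j>\ell}$,*

$$\Big|[\phi(1-o)\mu(\ell)]-[\phi\,o\,e_\ell]+\langle\phi\,o\,\sigma_\ell\rangle\Big|\le\frac{2\langle N\rangle}{M}.$$

*Proof.* Let $i\ge0$, and let $\psi\in[0,1]$ be a function of $(n_j)_{j>i}$. These counts change at rate at most $M^{-i-1}$. Indeed, while class 0 is served the rate is $2\sum_{j>i}\mu(j)M^{-j}$, and while a class $j>i$ is served it is $M^{-j}$. Immediately after such a change, $W_i\le M^iN$. Hence

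$$|\mathcal L(\psi W_i)-\psi\mathcal LW_i|\le N/M.$$

By (1) and (2), $|\langle\psi\sigma_i\rangle-[\psi e_i]|\le\langle N\rangle/M$.

Apply this with $(i,\psi)=(\ell-1,\phi(1-o))$ and with $(i,\psi)=(\ell,\phi)$, and subtract. The claim follows from $e_{\ell-1}=e_\ell+\mu(\ell)$ and $(1-o)\sigma_{\ell-1}=(1-o)\sigma_\ell$. □

A *priority policy* serves the lowest nonempty class, with class 0 in order of arrival. Its action is a fixed function of the served task's type and of $(n_1,\dots,n_L)$.

**Lemma 2 (Priority policies).** *A priority policy has $\langle n_0\rangle=1$, and for $\ell\ge1$,*

$$\langle n_\ell\rangle\le[n_\ell],\qquad[n_\ell e_\ell]\le[\mu(\ell)]+2/M .$$

*In particular, $\langle N\rangle\le(L+1)/\epsilon$.*

*Proof.* The expected remaining work $W_L-\epsilon n_0$ has bounded jumps, and it has drift $-\epsilon$ whenever the system is nonempty. The chain is therefore positive recurrent with all stationary moments finite (Hajek, 1982). Averages are stationary expectations, and (1) holds for polynomials. Class 0 is an M/M/1 queue of load $1/2$, so $\langle n_0\rangle=1$.

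Class $\ell$ is served only when $n_0=0$. Hence $\mathcal L(n_0n_\ell)\ge n_\ell-2\chi n_\ell$, which gives the first inequality.

The average rate of squared jumps of $W_\ell$ is at most $2+2\sum_{j=1}^\ell M^j[\mu(j)]$. Since $W_\ell\sigma_\ell=0$, applying (1) to $W_\ell^2$ yields

$$[W_\ell e_\ell]\le1+\sum_{j=1}^\ell M^j[\mu(j)]\le M^\ell[\mu(\ell)]+2M^{\ell-1}.$$

Now use $W_\ell\ge M^\ell n_\ell$. The last assertion follows from $e_\ell\ge\epsilon$ and $\mu(\ell)\le1/2$. □

## C Switches and the proof of Theorem 1

### C.1 Construction

Let $\Phi$ be a quantified Boolean formula with variables $x_1,\dots,x_n$, quantified in that order, whose matrix is in disjunctive normal form. Deciding its truth is PSPACE-complete, by complementing the conjunctive version (Stockmeyer and Meyer, 1973).

Let $\alpha\ge16^{n+3}$ be a power of two, and put

$$J=2n+1,\qquad K=J+1,\qquad t_j=\alpha^{-4j},\qquad U=1/t_J .$$

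There are $K$ switches. Switches $2i-1$ and $2i$ represent $x_i$ and $\neg x_i$. Switch $J$ is the test. Switch $K$ charges a toll for the use of actions.

**Actions.** Every action has a *rank* $p\in\{0,\dots,J\}$ and a *depth* $\lceil p/2\rceil$. It also has opening rates $u_j(a)$ and closing rates $r_j(a)$. Unspecified rates are zero.

- For each rank of depth $i<n$: if $x_{i+1}$ is existential, there are two actions, with target sets $\{2i+1\}$ and $\{2i+2\}$. If it is universal, there is one action, with target set $\{2i+1,2i+2\}$.
- For each rank of depth $n$, there is one action, with target set $\{J\}$.
- An action of rank $p<J$ has $u_j=t_j/t_p$ for each target $j$.
- There is one action of rank $J$ for each term. It has $u_j=\alpha^2t_j/t_J$ for each literal $j$ of the term.
- Every action of rank $p$ has $r_j=1$ for $j\le p$, as well as $u_K=t_J/t_p$ and $r_K=1$.

All opening rates are at most $U$.

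**The queue.** Put

$$d_j=U^{-3(K+1-j)},\quad\epsilon=d_0,\quad M=\epsilon^{-4},\quad L=2K+1,\quad\ell_j=2(K+1-j).$$

There is one task type. For $1\le j\le K$, set

$$\mu_a(\ell_j)=d_ju_j(a),\qquad\mu_a(\ell_j+1)=d_jr_j(a).$$

These loads and $\epsilon$ sum to at most $5U^{-2}<1/2$, and class 1 receives the remaining load. Summing a geometric series gives

$$d_jr_j\le e_{\ell_j}\le d_j(r_j+5U^{-2}).\tag{3}$$

Class $\ell_j$ has holding cost $1/(\alpha^2t_j)$ for $j\le J$, and class $\ell_K$ has holding cost $1/t_J$. Every other class has holding cost $\omega=\epsilon/(L+1)$.

Let $o_j=\mathbf 1\{n_{\ell_j}\ge1\}$, let $R_p$ indicate that the action has rank $p$, and put $\xi=6t_J^2\le t_J/\alpha^3$.

**Lemma 3 (Switch laws).** *Under every policy of cost at most $\alpha$, and for every indicator $\phi$ determined by $o_1,\dots,o_{j-1}$,*

$$[\phi(1-o_j)u_j]\le[\phi\,o_jr_j]+\xi .\tag{4}$$

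*Under every priority policy,*

$$[o_jr_j]\le[(1-o_j)u_j]+\xi,\qquad[n_{\ell_j}r_j]\le[u_j]+\xi .\tag{5}$$

*Proof.* In both cases $\langle N\rangle\le\alpha/\omega$. Hence

$$\frac{2\langle N\rangle}{Md_j}\le2\alpha(L+1)\epsilon^2\le U^{-2}.$$

Divide Lemma 1 by $d_j$ and use (3). This gives (4). It also gives the first part of (5), because $o_j\sigma_{\ell_j}=0$ under a priority policy. The second part follows from Lemma 2 and (3). □

### C.2 True formulas

**Lemma 4.** *If $\Phi$ is true, then $\mathrm{OPT}\le4^{n+3}$.*

*Proof.* Fix a winning strategy for the existential player. We define a priority policy that maintains the following invariant. For some $i$, the open literals give exactly one value to each of $x_1,\dots,x_i$, consistently with the strategy. No other literal is open, and switch $J$ can be open only if $i=n$.

Let $p$ be the largest open index in $\{1,\dots,J\}$, or zero if there is none. Use an action of rank $p$. If the next variable is existential, follow the strategy. If $p=J$, name a term satisfied by the open literals.

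Among switches $1,\dots,J$, such an action either extends the stack legally or adds tasks to literals that are already open. Only switch $p$ can close, since it has the lowest class among the open ones. Thus the invariant is preserved. Moreover, $r_j=1$ whenever switch $j$ is open.

Put $y_p=[R_p]/t_p$. A closed switch $j\le J$ receives load only from actions of the preceding depth. Since $R_j\le o_jr_j$, (5) gives

$$y_j\le1+\sum_{p:\,\lceil p/2\rceil=\lceil j/2\rceil-1}y_p .$$

As $y_0\le1$, every $y_j$ is at most $2^{n+2}$. By Lemma 2 and (5), $\langle n_{\ell_j}\rangle\le[u_j]+\xi$. Therefore

$$\langle n_{\ell_j}\rangle\le(2+\alpha^2)2^{n+2}t_j+\xi\le2^{n+3}\alpha^2t_j\quad(j\le J),$$

$$\langle n_{\ell_K}\rangle\le\big((J+1)2^{n+2}+1\big)t_J .$$

All other classes together cost at most $\omega\langle N\rangle\le1$. The total is at most $(3J+1)2^{n+2}+2\le4^{n+3}$. □

### C.3 False formulas

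**Lemma 5.** *If $\Phi$ is false, then every policy has cost greater than $\alpha$.*

*Proof.* Suppose a policy has cost at most $\alpha$. The holding costs imply

$$[o_j]\le2\alpha^3t_j=2t_{j-1}/\alpha\quad(j\le J),\qquad[o_K]\le2\alpha t_J .\tag{6}$$

Since $u_K\le1$, (4) gives $[u_K]\le2[o_K]+\xi\le5\alpha t_J$. Equivalently,

$$\sum_{p=0}^J[R_p]/t_p\le5\alpha .\tag{7}$$

It follows that $\sum_{p>j}[R_p]\le5t_j/\alpha^3$. In particular $[R_0]\ge1/4$, and for $j\le J$, (4) implies

$$[\phi(1-o_j)u_j]\le[\phi R_j]+t_j/\alpha .\tag{8}$$

We now assign $x_1,\dots,x_n$ in order, keeping the remaining formula false. Let $j_i$ be the true literal of $x_i$, with $j_0=0$. Let $\phi_i$ indicate that the false literals of $x_1,\dots,x_i$ are all closed. With $v_i=4^{-i-1}$, we maintain

$$[\phi_iR_{j_i}]\ge v_it_{j_i}.\tag{9}$$

This holds for $i=0$. Suppose it holds for some $i<n$.

If $x_{i+1}$ is universal, choose a literal $j$ that keeps the formula false. The only action of rank $j_i$ targets it. If $x_{i+1}$ is existential, both values keep the formula false. One of the two actions accounts for at least half of the left side of (9), and we let $j$ be its target.

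Put $\phi=\phi_i$ if $j=2i+1$, and $\phi=\phi_i(1-o_{2i+1})$ if $j=2i+2$. By (6), $[o_{2i+1}]+[o_{2i+2}]\le4t_{j_i}/\alpha$. The chosen action has $u_j=t_j/t_{j_i}$, so

$$[\phi(1-o_j)u_j]\ge(v_i/2-4/\alpha)t_j .$$

By (8), $[\phi R_j]\ge(v_i/2-5/\alpha)t_j$. If $j=2i+2$, then $\phi=\phi_{i+1}$. Otherwise, requiring switch $2i+2$ to be closed loses at most $2t_j/\alpha$, by (6). In either case,

$$[\phi_{i+1}R_j]\ge(v_i/2-7/\alpha)t_j\ge v_{i+1}t_j ,$$

which proves (9) for $i+1$.

The same step, with target $J$ and $\phi=\phi_n$, gives $[\phi_nR_J]\ge4^{-n-2}t_J$. Every term contains one of the $n$ false literals, and these are all closed when $\phi_n=1$. Hence some false literal $j$ satisfies

$$[(1-o_j)u_j]\ge\alpha^2t_j\,4^{-n-2}/n .$$

By (7) and (8), the left side is at most $6\alpha t_j$. Thus $\alpha\le6n\,4^{n+2}$, which contradicts $\alpha\ge16^{n+3}$. □

### C.4 Proof of Theorem 1

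Lemmas 4 and 5 give a gap of at least $\alpha/4^{n+3}\ge\sqrt\alpha$. Every number in the instance has $O(n^3\log\alpha)$ bits, so $|I|\le|\Phi|^{O(1)}\log\alpha$.

Take $\log\alpha=|\Phi|^C$ for a sufficiently large constant $C=C(\gamma)$. The reduction then runs in polynomial time, and $\tfrac12\log\alpha>|I|^{1-\gamma}$. Finally, $\log(1/(1-\rho))=\log(1/\epsilon)\le|I|$, because $M=\epsilon^{-4}$ is part of the input. □

## D Fixed charges and the proof of Theorem 2

A constraint system lists the satisfying tuples of each constraint. Its *value* is the largest fraction of constraints satisfied by one assignment. We use the following form of the PCP theorem.

**Theorem (Dinur et al., 2011).** *For every $\beta<1$, there is a constant $k$ such that the following is NP-hard. Given a constraint system of size $s$ and arity at most $k$, distinguish value $1$ from value at most $2^{-\log^\beta s}$.*

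We may assume that every constraint has a variable and a satisfying tuple, and that every variable occurs.

### D.1 Construction

A *label* is a pair consisting of a variable and an alphabet symbol. Let $n$ be the largest of $40$, $k$, the number of labels and the number of constraints. Number the labels from $1$.

Let $p_v\ge1/n$ be the fraction of constraints that contain $v$, so that $\sum_vp_v\le k$. For a label $i$ of variable $v$, put $\theta_i=2^np_v$. Set

$$L=2n^2+1,\quad b_\ell=2^{-\ell-1},\quad\epsilon=b_L,\quad M=2/\epsilon,\quad\ell_i=2ni,\quad D_i=2nb_{\ell_i}.$$

A task's type is a uniformly random constraint. Its actions are the satisfying tuples, viewed as sets of at most $k$ labels. All holding costs are one.

To define $\mu_a$, start from $\mu_a(\ell)=b_\ell$. For each $i\in a$, move load $\theta_iD_i$ from class 1 to class $\ell_i$, and load $D_i$ from class 1 to class $\ell_i+1$. For $i\ge0$,

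$$\sum_{j>i}(\theta_j+1)D_j\le8n2^{-n}b_{\ell_i}\le b_{\ell_i}/2 .$$

The case $i=0$ shows that class 1 keeps nonnegative load. Writing $I_i=\mathbf 1\{i\in a\}$, we also obtain

$$e_\ell\ge b_\ell,\qquad b_{\ell_i}+D_iI_i\le e_{\ell_i}\le D_i(I_i+1/n).\tag{10}$$

### D.2 The two bounds

**Lemma 6.** *If the value is $1$, then $\mathrm{DEC}\le2k\,2^n$.*

*Proof.* Use the priority policy whose actions follow a satisfying assignment. It is decomposed, and the type in first-stage service is independent of the class counts. Lemma 2 therefore gives

$$\langle n_\ell\rangle\le\frac{[\mu(\ell)]+\epsilon}{[e_\ell]}.$$

By (10), this is at most $2+\theta_i$ for class $\ell_i$ of a label in the assignment. It is at most $2+4n$ for a class $\ell_i+1$, and at most $2$ for every other class. The total is at most $1+2L+4n^2+k2^n\le2k\,2^n$. □

**Lemma 7.** *If the value is $\delta\le1/4$, then $\mathrm{OPT}\ge2^n(4\delta)^{-1/k}/(4800k)$.*

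*Proof.* A random assignment shows that $\delta\ge n^{-k}$, so the claimed bound is below $M/4-1$. It therefore suffices to consider a policy with $\langle N\rangle+1\le M/4$. Put

$$\Lambda=300k,\qquad\kappa_i=\Lambda/\theta_i\le1/2,\qquad w_i=W_{\ell_i}/M^{\ell_i}.$$

Each task contributes at most $2$ to $\sum_iw_i$, so $\sum_iw_i\le2N$.

*Step 1: most decisions use only labels with large workload.* Let $\psi(w)=w+\exp(-\kappa_iw)/\kappa_i$. This function is convex, and $0\le\psi'\le1$. For $z\in[1/2,1]$,

$$\psi(w+z)-\psi(w)-z\psi'(w)\ge\kappa_i\exp(-\kappa_iw)/12 .$$

Entries into class $\ell_i$ raise $w_i$ by $1-M^{-\ell_i}$, and they occur at rate at least $2\chi I_i\theta_iD_iM^{-\ell_i}$. Bound all other jumps by convexity. Then (1), (2) and (10) give

$$\frac{\Lambda D_i}{12}\,[I_i\exp(-\kappa_iw_i)]\le[e_{\ell_i}]\le D_i\big([I_i]+1/n\big).$$

Summing over labels,

$$\sum_i\big[I_i\mathbf 1\{\kappa_iw_i<1\}\big]\le33(k+1)/\Lambda\le1/4 .\tag{11}$$

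*Step 2: such labels are already available on arrival.* For a type $m$, let $g_m(w)$ be $\max_a\min_{i\in a}(2\kappa_iw_i-1)$, clipped to $[0,1]$, where $a$ ranges over the actions of $m$. This function is 1-Lipschitz for the $\ell_1$ norm. By (11), its decision average, evaluated at the type in service, is at least $3/4$.

The expected total variation of each $W_\ell$ accrues at rate at most $4$. That of $w$ therefore accrues at rate at most $4\sum_iM^{-\ell_i}\le1/M$. Apply (1) to the sum of $g_m(w)$ over all class-0 tasks. Since arriving types are uniform and independent of the past,

$$\langle\mathbb E_mg_m(w)\rangle\ge\frac34-\frac{\langle N\rangle+1}{M}\ge\frac12 .\tag{12}$$

*Step 3: decoding.* Fix a state. Let $\mathcal S_v$ be the set of labels $i$ of $v$ with $2\kappa_iw_i>1$. Then

$$\sum_vp_v|\mathcal S_v|\le4\Lambda N/2^n .$$

If $g_m(w)>0$, these lists contain a satisfying tuple for $m$. Put $z=(4\delta)^{-1/k}\ge1$. By Markov's inequality, the lists of a constraint have total size above $z$ for at most a fraction $4\Lambda N/(2^nz)$ of the constraints.

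Choose one label uniformly from each nonempty list. This satisfies each remaining constraint with $g_m(w)>0$ with probability at least $z^{-k}$. Such constraints therefore form a fraction at most $z^k\delta=1/4$. Hence

$$\mathbb E_mg_m(w)\le\frac{4\Lambda N}{2^nz}+\frac14 .$$

Together with (12), this gives $\langle N\rangle\ge2^nz/(16\Lambda)$. □

**Proof of Theorem 2.** The construction has size polynomial in $s$. Since $\mathrm{OPT}\le\mathrm{DEC}$, Lemmas 6 and 7 give a gap of $\Omega(2^{(\log^\beta s)/k}/k^2)$ for both quantities. Choose $\beta>1-\gamma$. □

## E The price of decomposition

### E.1 Proof of Proposition 1

When the most recent arrival is served, each unit of a task's service is interrupted by one arrival on average. Each interruption is a busy period of mean $\rho(\pi)/(1-\rho(\pi))$. Thus plan $\pi$ has cost $S(\pi)/(1-\rho(\pi))$.

Let $S^\star=\min_\pi S(\pi)$. Under either hypothesis, a plan attaining $S^\star$ has load at most $\rho$. So Algorithm 1 has cost at most $S^\star/(1-\rho)$.

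Now consider any policy of finite cost. Let $F$ be the sum, over the tasks present, of their minimum expected remaining solo costs. Arrivals give $F$ drift $S^\star$. By the Bellman inequality, serving state $s$ decreases $F$ at expected rate at most $h(s)$, and instantaneous stages do not decrease it in expectation. Since $\mathbb EF$ is bounded along an unbounded sequence of times, the cost is at least $S^\star$. □

### E.2 Proof of Theorem 3

The upper bounds follow from Proposition 1. Both examples have an instantaneous first stage. Action $a$ then produces a class-$j$ task, of mean $Q_j$, with probability $\mu_a(j)/Q_j$. We use two facts.

First, suppose a policy decides on arrival and serves the lowest class first. Let $W_\ell=\sum_{j=1}^\ell Q_jn_j$. The stationary equation for $W_\ell^2$ is

$$\mathbb E\Big[W_\ell\Big(1-\sum_{j\le\ell}\mu_a(j)\Big)\Big]=\sum_{j\le\ell}Q_j\,\mathbb E\mu_a(j),\tag{13}$$

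where $a$ is the action that an arrival would receive. For the policies below, total work has bounded jumps and uniformly negative drift outside a finite set. All stationary moments therefore exist.

Second, a decomposed policy generates i.i.d. work, with average loads $\bar\mu(j)$. Its outstanding work in classes $1,\dots,\ell$, including work not yet revealed, is at least the workload of an M/G/1 queue fed by that work alone. By the Pollaczek–Khinchine formula, its long-run mean is at least

$$\frac{\sum_{j\le\ell}\bar\mu(j)Q_j}{1-\sum_{j\le\ell}\bar\mu(j)}.\tag{14}$$

**Part (a).** Let $\eta>0$ be small and $M=\eta^{-2}$. There are three classes and two actions, A and B.

| Class | Mean | Holding cost | Load under A | Load under B |
|---|---|---|---|---|
| 1 | $1$ | $\eta$ | $\rho-\eta$ | $0$ |
| 2 | $M$ | $1/\eta$ | $\eta$ | $\eta$ |
| 3 | $M^2$ | $\eta^{-1/2}$ | $0$ | $\rho-\eta$ |

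The first stage has holding cost $\eta$.

Use B exactly when $n_2\ge1$. Applying (13) with $\ell=1,2,3$ gives

$$\mathbb En_1\le\frac1{1-\rho},\qquad\mathbb En_2\le\frac{\eta+\eta^2}{1-\eta},\qquad\mathbb En_3\le\frac{\mathbb En_2+2\eta^3}{1-\rho}.$$

Thus $\mathrm{OPT}\le1+O(\sqrt\eta)$ for fixed $\rho$.

Now take a decomposed policy of finite cost, and let $z=\bar\mu(3)$. Class 3 is in service for a fraction $z$ of the time, so it costs at least $z/\sqrt\eta$. The other classes cost $\eta(n_0+n_1+Mn_2)$ per unit time. The expression in parentheses bounds the conditional expected outstanding work in classes 1 and 2. By (14), the total cost is at least

$$\frac1{1-\rho+z}+\frac z{\sqrt\eta}.$$

This is at least $1/(1-\rho)$ once $\sqrt\eta\le(1-\rho)^2$. Letting $\eta\to0$ proves (a).

**Part (b).** Fix an integer $K\ge2$. There are classes $1,\dots,K+1$, with $Q_i=K^i$. Write $Q=Q_{K+1}$. Action $i\le K$ places load $1$ on class $i$, and action $K+1$ places load $\rho$ on class $K+1$. The minimum load is $\rho$.

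Suppose a decomposed policy uses action $K+1$ with probability $x$. If $x=0$, its load is one and its cost is infinite. Otherwise, (14) shows that its mean outstanding work is at least $x\rho Q/(x(1-\rho))$. Each task has conditional expected remaining work at most $Q$. So the cost is at least $\rho/(1-\rho)$, and Algorithm 1 attains this value.

For the coordinated policy, let $Y$ be the highest nonempty class, with $Y=0$ when the system is empty. Give each arrival action $\min\{Y+1,K+1\}$, and let $p_i=\mathbb P(Y=i)$.

Each class $i\le K$ holds at most one task. Such tasks are created at rate $p_{i-1}K^{-i}$, and no task of a lower class is created while one is present. Their mean sojourn time is therefore at most $\sum_{j\le i}K^j\le(1+2/K)K^i$. Hence

$$p_i\le\mathbb En_i\le(1+2/K)p_{i-1}\qquad(1\le i\le K).$$

It follows that $\sum_{i\le K}\mathbb En_i\le1+2/K$. Also $p_K\le8p_i$ for every $i\le K$, so $p_K\le8/K$.

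Periods with $Y=K+1$ begin at rate $p_K\rho/Q$, with expected work at most $2Q$. Their mean length is at most $2Q/(1-\rho)$, so $p_{K+1}\le2p_K/(1-\rho)$. Finally, (13) with $\ell=K+1$ gives

$$(1-\rho)\,\mathbb En_{K+1}\le p_K+p_{K+1}+1/K .$$

Thus $\mathrm{OPT}\le1+O\big(1/(K(1-\rho)^2)\big)$. Taking $K$ large proves (b). □
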